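# CHARACTERIZING THE ACQUISITION FUNCTIONS THAT SHARED DATA CANNOT HURT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The acquisition functions in a Bayesian optimization portfolio share one Gaussian posterior, so an evaluation requested by one of them changes the proposals of all. We ask which acquisition functions never become worse, in expectation, when such data arrive, and we call them *safe*. Our main result is a rigidity theorem. Among Lipschitz, location–scale equivariant scores built from the posterior mean, the posterior standard deviation and finitely many posterior samples, exactly two rules are safe: posterior-mean maximization and Thompson sampling. The safety of Thompson sampling is fragile. If its sampling noise is multiplied by $c$, the largest factor by which data can increase its expected regret is exactly $1/(1-c)$ for $c<1$, is $1$ at $c=1$, and is infinite for $c>1$. Randomizing the multiplier restores safety if and only if its reciprocal is unimodal about $1$. We also determine the worst-case factor for each of the twelve acquisition functions in the LPG-UCB portfolio.

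## 1 INTRODUCTION

Portfolio methods for Bayesian optimization (BO) maintain several acquisition functions (AFs) and evaluate the proposal of one of them in each round (Hoffman et al., 2011). The recent LPG-UCB selector (Anonymous, 2027) treats twelve AFs as bandit arms and combines their observed rewards with advice from a language model. Its analysis recognizes that these arms are *restless*: an arm changes even when it is not played, because the surrogate is shared. The analysis then assumes that every arm's expected reward moves monotonically.

The direction in which an arm moves can be studied directly. Its expected improvement has two parts. One is the distance from the incumbent to the optimum, which is common to all arms. The other is the regret of the arm's own proposal. One might expect the second part to shrink as data accumulate, but Blackwell's theorem guarantees this only for Bayes-optimal decisions, and an exploring AF does not make the myopically optimal decision. We therefore ask: *Which AFs can never be hurt by shared data, and how badly can the others be hurt?*

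We measure the damage by the *harm factor*, the largest ratio between a rule's expected regret after new data and its regret before. A rule is safe when this factor is $1$. Our results are as follows:

- Thompson sampling (TS) is safe for every Gaussian prior, however correlated. More generally, TS with a random temperature is safe exactly when the inverse temperature is unimodal about $1$.
- Within a broad class of pointwise scores, TS and posterior-mean maximization (PosMean) are the only safe rules. Arbitrarily small changes to TS can make the harm factor infinite.
- We compute the harm factor for every fixed temperature and for all twelve LPG-UCB arms. Two arms are safe, UCB has an explicit finite factor, and the other nine have infinite factor.

## 2 BACKGROUND

### 2.1 Bayesian Optimization

We maximize an objective $f$ with a Gaussian prior. Write $\mu$ and $\sigma$ for its current posterior mean and standard deviation, and $z,z_1,z_2,\dots$ for independent posterior draws of $f-\mu$. PosMean maximizes $\mu$, UCB maximizes $\mu+\beta\sigma$, and TS maximizes $\mu+z$. Throughout, $Z$ is standard normal and $\tau(b)=\mathbb E(Z-b)_+$.

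### 2.2 Thompson Sampling and Its Variants

The Bayesian theory of TS mostly bounds regret summed over time (Russo & Van Roy, 2014; Takeno & Iwazaki, 2026; Zhu et al., 2026). Such bounds do not say whether a later proposal is better than an earlier one.

TS is also frequently modified. Its variance is shrunk (Chapelle & Li, 2011) or inflated (Agrawal & Goyal, 2013), its samples are truncated at the mean (May et al., 2012), or it is mixed with PosMean (Jin et al., 2023). Our results cover each of these modifications.

### 2.3 The Value of Information for a Fixed Rule

The safety of PosMean is a case of Blackwell's (1953) theorem. The closest earlier result for TS is Lemma 4.6 of Sellke & Slivkins (2021). For *independent* priors and Bernoulli rewards, they show that an arm's posterior mean times its probability of being optimal is a submartingale under any algorithm. Summing over arms shows that TS is safe in that model. Their proof relies on independence, which fails for Gaussian processes.

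Iqbal & Rainforth (2026, Proposition 2) show that a fixed rule is unharmed by *all* experiments exactly when its posterior risk is concave in the belief. They also observe that averaging over rules can sometimes restore concavity. TS fails this criterion (Remark 1), so the Gaussian setting needs its own classification. We know of no earlier classification or exact harm factors in this setting.

## 3 METHODOLOGY

### 3.1 Proposal Regret

A *rule* maps the current posterior to a possibly random point $\hat x$ of a candidate set $\mathcal A$. Its value and its regret are

$$V=\mathbb E\,\mu(\hat x),\qquad \rho=\mathbb E\max_{\mathcal A}f-V,$$

with expectations under the current posterior. Ties are broken by any fixed measurable convention.

LPG-UCB credits the selected arm with its observed improvement and the other arms with their predicted improvements. Before normalization and clipping, and with signs reversed for maximization, both credits have conditional mean

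$$V-f_{\rm best}=\big(\mathbb E\max_{\mathcal A}f-f_{\rm best}\big)-\rho .$$

The bracket cancels whenever two arms are compared. Thus $\rho$ is the part of the reward that matters for selection.

### 3.2 The Harm Factor

An *instance* consists of a Gaussian vector $(f(x))_{x\in\mathcal X}$ on a finite set, a nonempty candidate set $\mathcal A\subseteq\mathcal X$, and a finite list of points of $\mathcal X$ to be evaluated. Evaluations are exact or have independent Gaussian noise. They may lie outside $\mathcal A$, as happens when a trust-region arm receives data from a global arm. A superscript $+$ marks a quantity computed after the evaluations.

The **harm factor** $H$ of a rule is the least number $H\ge1$ such that

$$\mathbb E\rho^+\le H\rho\quad\text{in every instance},$$

with $H=\infty$ if there is no such number. The rule is **safe** if $H=1$. By the tower property, safety is equivalent to $\mathbb EV^+\ge V$ in every instance.

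### 3.3 Families of Rules

**Tempered TS.** At temperature $c\ge0$, the rule maximizes $\mu+cz$. For a random temperature, it draws $U=1/c$ from a fixed law on $(0,\infty]$ and maximizes $U\mu+z$. The value $U=\infty$ denotes PosMean.

**Sample scores.** For a Lipschitz function $\psi:\mathbb R^k\to\mathbb R$, the rule maximizes

$$\alpha_\psi(x)=\mu(x)+\sigma(x)\,\psi\!\left(\frac{z_1(x)}{\sigma(x)},\dots,\frac{z_k(x)}{\sigma(x)}\right),$$

with $\alpha_\psi=\mu$ where $\sigma=0$. Where $\sigma>0$, every score that depends on $\mu(x)$, $\sigma(x)$ and $k$ sampled values at $x$, and that commutes with positive affine changes of units, has this form for some $\psi$. The Lipschitz class includes:

- PosMean, with $\psi=0$;
- UCB, with $\psi=\beta$;
- tempered TS, with $\psi(\xi)=c\xi$;
- optimistic TS, with $\psi(\xi)=\xi_+$;
- the maximum or median of $k$ samples.

If $\psi(\xi)=e\cdot\xi$ with $|e|=1$, we call $\psi$ *unit linear*, and the rule is TS. We call $\psi$ *non-pessimistic* if $\mathbb E\psi(\xi)\ge0$ for $\xi\sim\mathcal N(0,I_k)$. Its *tail temperature* is

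$$c_\psi=\liminf_{r\to\infty}\ \frac1r\max_{|\xi|\le r}\psi(\xi)\ \ge 0 .$$

## 4 THEORETICAL ANALYSIS

We state the results here and prove them in Appendices A–C.

**Theorem 1 (Safe temperatures).** *Let $F(u)=\Pr(U\le u)$. TS with random inverse temperature $U$ is safe if and only if $F$ is convex on $(0,1)$ and concave on $(1,\infty)$. In particular, TS and PosMean are safe.*

The condition says that $U$ is unimodal about $1$, with atoms allowed at $1$ and $\infty$. For a single score, the possibilities are much more limited.

**Theorem 2 (Rigidity).**

*(a) A sample score is safe if and only if $\psi=0$ or $\psi$ is unit linear.*

*(b) A lottery with fixed positive weights over finitely many non-pessimistic sample scores is safe if and only if each member is zero or unit linear.*

*(c) A continuous score $\alpha(\mu(x),\sigma(x))$ that is strictly increasing in $\mu$ is safe if and only if it does not depend on $\sigma$.*

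The next theorem shows that rules close to TS can be very far from safe.

**Theorem 3 (Fragility of TS).** *Let $\psi$ be non-pessimistic and not unit linear. Then $H\ge1/(1-c_\psi)$ if $c_\psi<1$, and $H=\infty$ if $c_\psi\ge1$. For TS at a fixed temperature $c$,*

$$H=\begin{cases}1/(1-c),&0\le c<1,\\ 1,&c=1,\\ \infty,&c>1.\end{cases}\tag{1}$$

Optimistic TS, the maximum of two samples, and TS with any positive UCB bonus therefore have infinite harm factor.

Theorems 1 and 3 also show how much randomization can do. A temperature drawn uniformly from $(0.99,1)$ is safe, because $U$ then has density proportional to $u^{-2}$ on an interval starting at $1$. Yet each temperature in that range has harm factor above $100$, and no finite lottery over them is safe.

To apply these results to a portfolio run, we make two assumptions:

1. **Correct Gaussian model:** The objective and noise follow the model used to compute the posterior.
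2. **No private information:** Given the history $\mathcal F_t$, the next query is independent of $f$. The selector is otherwise arbitrary. It may consult a language model and inspect all proposals.

**Corollary 1 (Monotonicity under any selector).** *Under Assumptions 1–2, the regret $\rho_t$ of a safe rule is a nonnegative supermartingale, whether or not that rule is played. In particular, the Bayesian cumulative regret of TS is concave in the horizon for every Gaussian prior.*

**Remark 1 (The Gaussian model matters).** Take three ordered states with probabilities $(\frac14,\frac12,\frac14)$. Action $j$ loses $0$ in state $j$, loses $0.1$ in an adjacent state, and loses $1$ otherwise. TS has regret $0.175$. After learning whether the state is the middle one, its expected regret is $0.25$.

**Remark 2 (Domains and kernels).** The sufficiency proof in Theorem 1 uses finiteness only to handle ties. It therefore applies, together with Corollary 1, to continuous Gaussian processes on compact domains whose sampled scores have almost surely unique maximizers. In the other direction, Appendix E shows that Theorem 1 and (1) are unchanged if instances must come from posteriors of the RBF kernel, in unrestricted dimension.

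## 5 HARM FACTORS OF THE LPG-UCB PORTFOLIO

We use the exact definitions of the AFs rather than their numerical approximations. PI is the probability of strict improvement, EI is the expected improvement, and KG is the expected increase in $\max\mu$. PES, MES and JES are the mutual information between an evaluation and, respectively, the maximizer, the maximum, and both.

**Theorem 4.** *The twelve arms have the harm factors in Table 1. Each lower bound is approached by instances with at most three points and a single evaluation, made at the rule's own proposal.*

Table 1: Exact harm factors.

| Acquisition function | $H$ |
|---|---|
| PosMean, TS | $1$ |
| UCB, $\mu+\beta\sigma$ with fixed $\beta>0$ | $1+\beta/\tau(\beta)$ |
| PI, LogPI, EI, LogEI, KG, PES, MES, JES, PosSTD | $\infty$ |

The proof is in Appendix D. At $\beta=2$, the UCB factor is about $237$.

## 6 CONCLUSIONS

Shared data cannot raise the expected proposal regret of PosMean or TS, whatever the selector does. No other Lipschitz sample score has this property. A random temperature has it exactly when its reciprocal is unimodal about $1$.

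Harm factors are worst-case quantities that concern the next proposal. They do not rank AFs by final optimization performance, since a poor proposal may still be informative. We have not determined the factors for a fixed kernel in a fixed dimension.

## A SAFE TEMPERATURES

Unless a correlation is specified, the variables $Z,Z',Z'',Z_i,Y_i$ below are independent standard normals. To *reveal* a variable is to include it as a non-candidate point and evaluate it exactly. We put $r_n=\sqrt{2\log n}$ and use the standard fact that $\max_{i\le n}Z_i/r_n\to1$ in $L^2$.

### A.1 A Convex Potential

Define

$$w(u)=\mathbb E\max_{\mathcal A}(u\mu+z).$$

This is the Gaussian-smoothed maximum used in the analysis of perturbed-leader algorithms (Abernethy et al., 2014). It is convex in $u$.

Fix $u>0$. Two candidates can tie with positive probability only if their $z$-values agree almost surely, and in that case a tie forces their means to agree. Hence all maximizers almost surely have the same mean. By dominated convergence, $w$ is differentiable and

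$$w'(u)=V(u),\tag{2}$$

where $V(u)$ is the value at inverse temperature $u$. Also $|V(u)|\le\max|\mu|$.

### A.2 Sufficiency in Theorem 1

Let $\eta=\mu^+-\mu$. This is a centered Gaussian vector. The posterior covariance does not depend on the observed values, so $z^+$ is independent of $\eta$, and $\eta+z^+$ has the law of $z$. Therefore

$$D(u):=\mathbb Ew^+(u)-w(u)=\mathbb E\max(u\mu+u\eta+z^+)-\mathbb E\max(u\mu+\eta+z^+).$$

For fixed $u$, the function $t\mapsto\mathbb E\max(u\mu+t\eta+z^+)$ is convex and even. It is thus nondecreasing for $t\ge0$, which gives

$$D(1)=0,\qquad (u-1)D(u)\ge0\quad(u\ge0).\tag{3}$$

By (2), the expected gain in value at inverse temperature $u$ is $D'(u)$, a bounded function of $u$. The gain is nonnegative in each of three cases:

- If $U=1$, it equals $D'(1)\ge0$, by (3).
- If $U$ is uniform between $1$ and $b$, where $b\ge0$ and $b\neq1$, it equals $D(b)/(b-1)\ge0$.
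- If $U=\infty$, it equals $\mathbb E\max\mu^+-\max\mu\ge0$, by Jensen's inequality.

Under the condition of the theorem, $U$ has a nondecreasing density on $(0,1)$ and a nonincreasing density on $(1,\infty)$. Slicing these densities horizontally writes its law as a mixture of the three cases. This is Khinchine's representation of a unimodal law. The gain is linear in the law of $U$, so the rule is safe.

### A.3 Necessity in Theorem 1

We construct instances in which $D$ approximates a triangular bump.

For $a\ge0$, consider the $n$ candidates $m+aZ_i/r_n$. Their maximum of $u\mu+z$ converges in $L^2$ to the line $um+a$.

Next consider the $n^2$ candidates $m+(Y_i+aZ_j)/r_n$. They give the line $\ell(u)=um+1+a$. After all the $Y_i$ are revealed, they give the line $u(m+1)+a=\ell(u)+u-1$.

Fix $0<p<q$ and let $h=(p+q)/2$. Suppose that $p,h,q$ are not atoms of $U$. Take three independent families. Two are of the first kind, with lines $p-u$ and $u-q$. The third is of the second kind, and its $Y_i$ are the data. Add the constant $q+1$ to every line. This makes all the required coefficients $a$ nonnegative and changes no derivative.

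**Case $1<p$.** Give the third family the line $1-u$, which becomes $0$ after the data. Omitting the common constant, as $n\to\infty$,

$$w(u)\to\max(p-u,\,u-q),\qquad \mathbb Ew^+(u)\to\max(p-u,\,u-q,\,0).$$

Derivatives of convergent convex functions converge wherever the limit is differentiable. Hence

$$D'\to\mathbf 1_{(p,h)}-\mathbf 1_{(h,q)}\quad\text{off }\{p,h,q\},$$

and these derivatives are uniformly bounded. At $u=\infty$, both values tend to $1$, so the gain tends to $0$. Safety and dominated convergence give

$$F(h)-F(p)\ge F(q)-F(h).$$

**Case $q<1$.** Give the third family the line $0$, which becomes $u-1\le u-q$. The two limits above are exchanged, and the gain at $\infty$ again tends to $0$. Safety gives the reverse inequality.

For a general pair $p,q$ on the same side of $1$, shift both to the right by amounts that tend to zero and avoid the atoms. Right continuity of $F$ preserves the inequalities. Thus $F$ is midpoint convex on $(0,1)$ and midpoint concave on $(1,\infty)$. Since $F$ is bounded, it is convex and concave there, respectively. ∎

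### A.4 Proof of Corollary 1

Condition on $\mathcal F_t$ and the next query. By Assumptions 1–2, the law of $f$ is still the current Gaussian posterior, so the next evaluation defines an instance. Safety gives $\mathbb E[\rho_{t+1}\mid\mathcal F_t]\le\rho_t$. When TS is always played, its Bayesian cumulative regret is $\sum_{t<T}\mathbb E\rho_t$, whose increments are nonincreasing. ∎

## B RIGIDITY

The "if" statements of Theorem 2 follow from Theorem 1. We prove the converses.

### B.1 A Safe Score Is Centered

**Lemma 1.** *If $\alpha_\psi$ is safe, then $\mathbb E\psi(\xi)=0$.*

*Proof.* Represent a candidate's centered value by its coefficient vector $v$ with respect to independent standard normals. Its bonus $\alpha_\psi-\mu$ is

$$S(v)=|v|\,\psi(\Gamma v/|v|),$$

where $\Gamma$ is a standard Gaussian matrix with $k$ rows, shared by all candidates.

We first show the following. If $|v|\to\infty$, $|h|=1$ and $h\cdot v/|v|\to r$, then

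$$S(v+h)-S(v)\ \Rightarrow\ \Lambda_r:=r\,\psi(\xi)+\sqrt{1-r^2}\,|\nabla\psi(\xi)|\,\zeta,\tag{4}$$

where $\zeta$ is a standard normal independent of $\xi$.

By rotation invariance, we may take $v=Re$ for a fixed unit vector $e$, and $h\to h_0$ with $h_0\cdot e=r$. By Rademacher's theorem, $\psi$ is almost surely differentiable at $\xi=\Gamma e$. Since $S$ is positively homogeneous, the difference converges to

$$\nabla S(e)\cdot h_0=r\psi(\xi)+\nabla\psi(\xi)\cdot\Gamma(h_0-re).$$

The vector $\Gamma(h_0-re)$ is independent of $\xi$ and has covariance $(1-r^2)I_k$. This proves (4).

Now fix $m>0$ and $|r|<1$. Take two candidates

$$f_0=L^2Z''+L\big(rZ+\sqrt{1-r^2}\,Z'\big),\qquad f_1=f_0-m+Z,$$

and reveal $Z''$. The mean of candidate $1$ is lower by $m$ both before and after the data. Safety therefore requires that its probability of being proposed does not increase.

As $L\to\infty$, the difference of bonuses converges in law to $\Lambda_0$ before the data and to $\Lambda_r$ after. Hence $\Pr(\Lambda_r>m)\le\Pr(\Lambda_0\ge m)$. Integrating over $m>0$ gives

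$$\mathbb E(\Lambda_0)_+\ \ge\ \mathbb E(\Lambda_r)_+\ \ge\ \mathbb E[\Lambda_r\mathbf 1_{\zeta>0}]=\frac r2\,\mathbb E\psi+\sqrt{1-r^2}\;\mathbb E(\Lambda_0)_+ .$$

So $r\,\mathbb E\psi\le O(r^2)$ for both signs of $r$, and $\mathbb E\psi=0$. ∎

### B.2 A Characterization of Linear Functions

A *block* is a finite collection of jointly Gaussian candidates. For a block, let $J_\psi$ be the maximum of $\alpha_\psi$, and let $J$ be the maximum of $f$. After the whole block is evaluated exactly, every sample score has maximum $J$ on it.

**Lemma 2.** *Let $\psi_j$ be finitely many non-pessimistic functions, with positive weights $\pi_j$ summing to one. Suppose that every block of one or two candidates satisfies*

$$\Pr(J<0)\le\sum_j\pi_j\Pr(J_{\psi_j}\le0).\tag{5}$$

*Then $\psi_j(\xi)=e_j\cdot\xi$ for vectors $e_j$ with $\sum_j\pi_j|e_j|^2=1$.*

*Proof.* Let $I$ be an independent index with law $\pi$. For the single candidate $Z-t$, inequality (5) reads

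$$\Pr(Z<t)\le\Pr(\psi_I(\xi)\le t).$$

So $\psi_I(\xi)$ is stochastically smaller than $Z$. Its mean is nonnegative, so it is standard normal. In particular, every $\psi_j$ has mean zero and $\sum_j\pi_j\mathbb E\psi_j^2=1$.

Next take the candidates $Z_1-t_1$ and $Z_2-t_2$ with correlation $1/2$. Their standardized sample vectors $\xi,\xi'$ have cross-covariance $I_k/2$. By (5), the joint distribution function of $(\psi_I(\xi),\psi_I(\xi'))$ is everywhere at least that of $(Z_1,Z_2)$, and the marginals agree. Hoeffding's identity (see Lehmann, 1966),

$$\operatorname{Cov}(X,Y)=\iint\big(F_{X,Y}(s,t)-F_X(s)F_Y(t)\big)\,ds\,dt,$$

then gives $\mathbb E[\psi_I(\xi)\psi_I(\xi')]\ge1/2$.

Let $\psi_{j,d}$ be the degree-$d$ Hermite component of $\psi_j$. Mehler's formula yields

$$\frac12\le\sum_j\pi_j\sum_{d\ge1}2^{-d}\|\psi_{j,d}\|_2^2,\qquad\text{while}\qquad\sum_j\pi_j\sum_{d\ge1}\|\psi_{j,d}\|_2^2=1 .$$

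All components of degree at least two must vanish. By continuity, each $\psi_j$ is linear everywhere. ∎

### B.3 Proof of Theorem 2(a,b)

We force inequality (5) by adding *decoys*: candidates with a very low mean whose best score is nearly constant.

For a sample score $\psi$, let $M_n=\max_{i\le n}\psi(\xi_i)$ with independent $\xi_i$, and let $\bar M_n=\mathbb EM_n$. If $\psi$ is non-pessimistic and nonzero, then $\sup\psi>0$ and

$$M_n/\bar M_n\to1\quad\text{in probability}.\tag{6}$$

Indeed, if $\sup\psi<\infty$, both $M_n$ and $\bar M_n$ increase to $\sup\psi$. Otherwise $\bar M_n\to\infty$, while the Gaussian Poincaré inequality gives $\operatorname{Var}M_n\le\operatorname{Lip}(\psi)^2$.

Consider a safe lottery as in (b), with weights $\pi_j$, and let $\psi_1$ be any nonzero member. Pass to a subsequence along which $\bar M^j_n/\bar M^1_n\to\gamma_j\in[0,\infty]$ for every $j$.

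Fix a block and a number $B>0$. Add $n$ independent decoys

$$-B+BZ_i/\bar M_n^1 .$$

The data are exact evaluations of the block. By (6), the best decoy score under member $j$ converges in probability to $B(\gamma_j-1)$. This also holds when $\psi_j=0$, since then $\gamma_j=0$.

Let $K=\mathbb E\max_{\rm block}|f|$. Both before and after the data, the expected value of the proposal is within $K$ of

$$-B\Pr(\text{a decoy is proposed}).\tag{7}$$

Letting $n\to\infty$, safety therefore implies

$$\sum_j\pi_j\Pr\big(J<B(\gamma_j-1)\big)\le\sum_j\pi_j\Pr\big(J_{\psi_j}\le B(\gamma_j-1)\big)+\frac{2K}B .$$

Now let $B\to\infty$. For a member with $\gamma_j\ne1$, the probabilities on the two sides have the same limit, either $0$ or $1$, and cancel. What remains is (5) for the members with $\gamma_j=1$, with their weights renormalized. This set of members does not depend on the block.

By Lemma 2, these members are linear. For a linear member, $\bar M_n^j=|e_j|\,\mathbb E\max_{i\le n}Z_i$. So $\gamma_j=1$ forces $|e_j|=|e_1|$, and Lemma 2 gives $|e_1|=1$. This proves (b).

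Part (a) follows from Lemma 1 and the one-member case of (b). ∎

### B.4 Proof of Theorem 2(c)

If $\alpha$ depends on $\sigma$, continuity gives $\mu_0>\mu_1$ and $\sigma_0,\sigma_1$ with $\alpha(\mu_1,\sigma_1)>\alpha(\mu_0,\sigma_0)$. Take

$$f_i=\mu_i+\sigma_iZ+\sqrt{L^2-\sigma_i^2}\;Z',\qquad i=0,1,$$

and reveal $Z'$. The prior variances are equal, so candidate $0$ is proposed before the data.

After the data, the gap in means is $g=\mu_0-\mu_1+O(1/L)Z'$. For a small fixed $\varepsilon$, on the event $|Z'|\le\varepsilon/L$ candidate $1$ is proposed and $g\ge(\mu_0-\mu_1)/2$. Hence

$$V-\mathbb EV^+=\mathbb E[g\,\mathbf 1_{\{1\text{ is proposed}\}}]\ge\frac{\mu_0-\mu_1}2\Pr(|Z'|\le\varepsilon/L)-\mathbb E(-g)_+ .$$

The first term has order $1/L$ and the second is $e^{-\Omega(L^2)}$. The difference is positive for large $L$, so the rule is unsafe. ∎

## C FRAGILITY OF THOMPSON SAMPLING

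We use one fact about Gaussian samples. In any fixed dimension, the set $\{\xi_i/r_n:i\le n\}$ converges in probability to the unit ball in Hausdorff distance.

To see this, fix $\varepsilon>0$. For some $\kappa>0$ and all large $n$, the point $\xi_1/r_n$ lies outside the ball of radius $1+\varepsilon$ with probability at most $n^{-1-\kappa}$. It lies within $\varepsilon$ of any given point of the unit ball with probability at least $n^{-1+\kappa}$. A union bound and a finite net complete the argument.

Since $\psi$ is Lipschitz, it follows that

$$M_n=\max_{|\xi|\le r_n}\psi(\xi)+o_P(r_n).\tag{8}$$

### C.1 The Case $c_\psi\ge1$

By Lemma 2 with one member, some block satisfies

$$q:=\Pr(J<0)>p:=\Pr(J_\psi\le0).$$

For the union of $N$ independent copies of this block, the two probabilities are $q^N$ and $p^N$. Add the decoys of Appendix B.3 and evaluate the union exactly. Let $K$ be the constant in (7) for this union.

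Equation (8) and the bound on $\operatorname{Var}M_n$ give $\liminf\bar M_n/r_n\ge1$. The positive part of the best true decoy value therefore has expectation

$$B\,\mathbb E\big(\max_iZ_i/\bar M_n-1\big)_+\to0 .$$

Thus $|\mathbb E\max f|\le K+o(1)$. By (7),

$$\rho\le Bp^N+2K+o(1),\qquad \mathbb E\rho^+\ge Bq^N-2K-o(1).$$

If $H$ were finite, letting $n\to\infty$ and then $B\to\infty$ would give $q^N\le Hp^N$ for every $N$. This contradicts $q>p$.

### C.2 The Case $c_\psi<1$

Write $c=c_\psi$. There is nothing to prove if $c=0$. Otherwise fix $\delta\in(0,1)$ and choose $b$ with

$$c<b<\sqrt{\delta+(1-\delta)c^2}<1 .$$

Take one candidate with constant value $0$ and $n$ candidates $-b+Z_i/r_n$. Since $r_{n+1}/r_n\to1$, equation (8) gives a subsequence along which $M_n/r_n\to c$ in probability. Along it, the constant candidate is proposed with probability tending to one, and $\rho\to1-b$.

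Evaluate each uncertain candidate once, with noise variance $(1/\delta-1)/r_n^2$. The new scores are

$$-b+\frac{\sqrt\delta\,Y_i+\sqrt{1-\delta}\,\psi(\xi_i)}{r_n}.$$

Apply the Hausdorff convergence to $(Y_i,\xi_i)\in\mathbb R^{k+1}$. For every fixed $t\in[0,1)$, the largest score is at least

$$-b+\sqrt\delta\,t+c\sqrt{1-\delta}\sqrt{1-t^2}-o_P(1).$$

At the best $t$, this is $-b+\sqrt{\delta+(1-\delta)c^2}-o_P(1)$. An uncertain candidate is therefore proposed with probability tending to one.

The largest posterior mean among the uncertain candidates tends to $-b+\sqrt\delta$ in $L^2$. Hence $\liminf\mathbb E\rho^+\ge1-\sqrt\delta$, and

$$H\ge\frac{1-\sqrt\delta}{1-b}\ge\frac{1-\sqrt\delta}{1-c}.$$

Letting $\delta\to0$ proves the bound.

### C.3 The Matching Upper Bound

Let $\rho_0$ be the regret of PosMean. If a rule satisfies $\rho\le C\rho_0$ under every Gaussian law, then

$$\mathbb E\rho^+\le C\,\mathbb E\rho_0^+\le C\rho_0\le C\rho,\tag{9}$$

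so $H\le C$.

Let $\hat x$ maximize $\mu+cz$, where $c<1$. Since $\mu+cz=(1-c)\mu+c(\mu+z)$,

$$\max\mu\le\mathbb E\max(\mu+cz)\le(1-c)V+c\,\mathbb E\max f .$$

This rearranges to $(1-c)\rho\le\rho_0$. Now (9), the two lower bounds and Theorem 1 prove (1). ∎

## D THE TWELVE ARMS

PosMean and TS are covered by Theorem 1. LogPI and LogEI have the same maximizers as PI and EI.

### D.1 UCB

Let $x_0$ maximize $\mu$, and let $x$ be the UCB proposal. Put $\Delta=\mu(x_0)-\mu(x)$, and let $s$ be the standard deviation of $f(x)-f(x_0)$. Then

$$\Delta\le\beta\big(\sigma(x)-\sigma(x_0)\big)\le\beta s .$$

If $\Delta>0$, it follows that

$$\rho_0\ge\mathbb E\big(f(x)-f(x_0)\big)_+=s\,\tau(\Delta/s)\ge\Delta\,\tau(\beta)/\beta .$$

Since $\rho=\rho_0+\Delta$, inequality (9) gives $H\le1+\beta/\tau(\beta)$.

For the lower bound, fix $0<b<\beta$ and take $f_0=LZ'$ and $f_1=f_0-b+Z$. For large $L$ we have $\beta(\sqrt{L^2+1}-L)<b$, so UCB proposes point $0$ and has regret $\tau(b)$. After an exact evaluation of point $0$, it proposes point $1$ and has regret $\tau(b)+b$. Let $b\uparrow\beta$.

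### D.2 PosSTD

Take $f_0=2Z'$ and $f_1=-a+Z$. The rule proposes point $0$, and its regret tends to zero as $a\to\infty$. After an exact evaluation of point $0$, it proposes point $1$ and has expected regret at least $a$.

### D.3 PI, EI, KG, PES, MES and JES

For large $a$, take

$$f_0=0,\qquad f_1=Z_1/a,\qquad f_2=-a+Z_2,$$

with incumbent value $0$ and noise standard deviation $s=a^{-3}$. The data are one evaluation $y$ of point $1$.

The event $G=\{y\le-a^{-3/2}\}$ has probability tending to $1/2$. We compare the prior with any posterior arising on $G$. In both, the incumbent and the largest mean are $0$, the coordinates are independent, and all six scores vanish at point $0$.

Write $p_i=\Pr(f_i>0)$ under the current law. We have $e^{-0.6a^2}\le p_2\le e^{-a^2/2}$ throughout. Under the prior, $p_1=1/2$. On $G$, the posterior satisfies $\mu_1\le-a^{-3/2}/2$ and $\sigma_1\le a^{-3}$, so $p_1\le e^{-a^3/8}$.

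**Upper bounds.** Each score at $i\in\{1,2\}$ is $O(\sqrt{p_i}\log a)$. For the first three scores, $\mathrm{PI}=p_i$ and $\mathrm{KG}\le\mathrm{EI}\le\sqrt{p_i}$.

Each target $T$ of the entropy scores is almost surely a function of $((f_1)_+,(f_2)_+)$. Let $y_i$ be a prospective evaluation at $i$. Independence and the chain rule give

$$I(y_i;T)\le I\big(y_i;(f_i)_+\big)\le h_2(p_i)+\tfrac12p_i\log(1+s^{-2}),$$

where $h_2$ is binary entropy. The last step uses the Gaussian channel bound and the fact that conditioning a Gaussian on a half-line does not increase its variance.

**Lower bounds.** Consider $i=1$ under the prior, or $i=2$ on $G$, and let $j$ be the other uncertain point. We have

$$\mathrm{PI}=p_i,\qquad \mathrm{EI}\ge\mathrm{KG}=\tilde\sigma_i\,\tau(-\mu_i/\tilde\sigma_i),\qquad \tilde\sigma_i=\frac{\sigma_i^2}{\sqrt{\sigma_i^2+s^2}}\sim\sigma_i .$$

In both cases, for large $a$,

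$$\operatorname{Cov}(\mathbf 1_{y_i>0},\mathbf 1_{f_i>0})=p_i\big(\Pr(y_i>0\mid f_i>0)-\Pr(y_i>0)\big)\ge p_i/4 .$$

Each target $T$ determines the event $\{\max f>0\}$, which differs from $\{f_i>0\}$ with probability at most $p_j$. Pinsker's inequality gives

$$I(y_i;T)\ge2\,(p_i/4-p_j)_+^2 .$$

**Comparison.** Under the prior, every score is $\Omega(1/a)$ at point $1$ and $O(e^{-a^2/4}\log a)$ at point $2$. Point $1$ is proposed, and $\rho\le\mathbb E(f_1)_++\mathbb E(f_2)_+\to0$.

On $G$, every score is at least $e^{-2a^2}$ at point $2$ and is $O(e^{-a^3/16}\log a)$ at point $1$. Point $2$ is proposed, so $\mathbb E\rho^+\ge a\Pr(G)\to\infty$. Hence $H=\infty$ for all six rules. ∎

## E RESTRICTION TO THE RBF KERNEL

Fix a law of $U$. We show that every instance is, up to scale, a limit of RBF instances along which $\rho$ and $\mathbb E\rho^+$ converge. Restricting to RBF instances therefore leaves $H$ unchanged.

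First replace noisy evaluations by exact evaluations of additional non-candidate points. Discard redundant evaluations, so that the data covariance is nonsingular. Write $f(x)=m(x)+v(x)\cdot g$ with $g\sim\mathcal N(0,I_d)$.

Let $h$ be the centered Gaussian process on $\mathbb R^{1+d}$ with kernel $e^{-|x-x'|^2/2}$, and let $e_0$ be the first coordinate vector. The vector $(h(0),\nabla h(0))$ is standard normal, and difference quotients of $h$ converge in $L^2$. Condition on $h(0)=0$ and $h(\varepsilon e_0)=\varepsilon$, and put

$$f_\varepsilon(x)=\varepsilon^{-1}h\big(\varepsilon(m(x),v(x))\big).$$

As $\varepsilon\to0$, the mean and covariance of $f_\varepsilon$ converge to those of $f$. Since the data covariance is nonsingular, the posterior covariance and the Gaussian law of the posterior mean converge too.

The potential $w$ is continuous in the mean and covariance. By (2) and the convergence of derivatives of convex functions, so is $V(u)$ for each finite $u>0$. The same is true of $V(\infty)=\max\mu$. The bound $|V(u)|\le\max|\mu|$ lets us average these limits over $U$ and over the data.

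Finally, tempered TS commutes with positive rescaling of $f$, so the factor $\varepsilon^{-1}$ does not affect the inequality $\mathbb E\rho^+\le H\rho$. ∎
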